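# Equilibrium Selection by MQ-Learning in Extensive Games with Complete Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several agents learn by trial and error, the exploration of one is noise in the rewards of the others. This paper asks what the MQ-learning algorithm of Huang and Sycara plays in a complete-information extensive game (CEG) when all exploration thresholds are small but their relative sizes are unrestricted. We obtain three results, for any constant learning rates: 1. A long-run distribution of outcomes exists and does not depend on the initial q-values. 2. As the thresholds of the nodes vanish, its possible limits are exactly the lotteries over the pure Nash outcomes of the agent form of the game. 3. We give a necessary and sufficient condition on the thresholds for learning the sub-game perfect equilibrium (SPE) in all games with a given tree and payoff margin. It yields the exact depth at which a common threshold stops working, and shows that beyond it thresholds may have to shrink doubly exponentially with depth.

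**Keywords:** Multi-agent systems, Reinforcement learning, Extensive games, Equilibrium selection.

## 1. INTRODUCTION

An agent that learns from its own rewards must sometimes try actions that look inferior. The usual method is to keep a running estimate for every action, play the best-looking one, and deviate with a small probability. One expects the effect of the deviations to disappear with that probability.

In a game tree this expectation needs care. A deviation at a late node lowers the estimates of the agents who moved earlier, and they may abandon a good action. Only their own deviations bring it back. Exploration thus both causes errors and repairs them, and the long run depends on which process is faster.

This paper examines that race for MQ-learning, which Huang and Sycara [8] proposed for CEGs. Their Theorem 2 states that the expected q-values approach the SPE rewards once every exploration threshold is below some bound. It imposes no relation among the thresholds, as is natural for autonomous agents. We ask: *which outcomes can MQ-learning select as the thresholds vanish at arbitrary relative speeds, and for which speeds does it select the SPE?*

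Our answer has three parts: 1. The long-run distribution of outcomes is well defined and continuous in the thresholds. 2. In every generic game, its limits are precisely the lotteries over Nash outcomes, with each node counted as an agent. So vanishing exploration enforces Nash behavior, but by itself refines nothing. 3. One explicit ratio of thresholds governs the worst-case failure to play the SPE, with matching upper and lower bounds. In particular, Theorem 2 of [8] does not hold as stated for constant learning rates, and we identify the missing condition.

Section 2 defines the games. Section 3 describes the algorithm and its long run. Section 4 finds all limits, and Section 5 determines when the limit is the SPE. Section 6 gives examples, Section 7 discusses related work, and Section 8 concludes.

## 2. EXTENSIVE GAMES WITH COMPLETE INFORMATION

A CEG is a finite tree $G$ with decision nodes $D$ and leaves $Z$. Node $u\in D$ has $m_u\ge2$ actions, which we identify with its children. (Nodes with one action can be contracted.) We write $u\prec s$ if $u$ is a strict ancestor of $s$. The sub-game rooted at $u$ is $G_u$, and its leaves form $Z_u$. The *depth* is the largest number of decision nodes on a path.

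The owner of $u$ has payoff function $r_u:Z\to[0,1]$. As in [8], games are *generic*: there is $g>0$ such that each $r_u$ differs by at least $g$ on distinct leaves. The SPE is then unique, and we denote its leaf by $z^*$.

For a child $a$ of $u$, let $\ell_u(a)=\min_{z\in Z_a}r_u(z)$. The *safest action* $c_u$ is the child maximizing $\ell_u$. A leaf $z$ is a *Nash leaf* if

$$r_u(z)\ge \ell_u(c_u)\quad\text{for every }u\prec z .$$

These are the outcomes of the pure Nash equilibria of the agent form, in which each node is a separate player. The condition is necessary because $u$ could choose $c_u$. It is sufficient because later nodes can answer a deviation with the deviator's worst available leaf. If no player moves twice on a path, the Nash leaves are the pure Nash outcomes of the game itself.

## 3. MQ-LEARNING IN THE LONG RUN

Every node $u$ has a learning rate $\gamma_u\in(0,1)$, an exploration threshold $\sigma_u\in(0,1/2]$, and a value $q(u,a)\in[0,1]$ for each action. Put $\lambda_u=1-\gamma_u$ and $\|\sigma\|=\max_u\sigma_u$. The *greedy* action is the one with the largest value, with ties broken in a fixed order. It is played with probability $1-\sigma_u$, and the other actions share the remaining probability equally. If episode $t$ ends at $z_t$, every action used in it is updated by

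$$q(u,a)\leftarrow\lambda_u\,q(u,a)+\gamma_u\,r_u(z_t).$$

We attach parameters to nodes. Parameters attached to players are a special case, and the two coincide when each player owns one node.

We generate the randomness with independent *coins*. In each episode the coin of $u$ shows each action with probability $\sigma_u/(m_u-1)$, and otherwise shows $*$. If $u$ is reached, it plays the action shown, or the greedy action on $*$. Three facts will be used throughout.

- **(F1)** The successive visits to $u$ form a copy of MQ-learning on $G_u$, and the copies at sibling nodes are independent. This holds because updates inside $G_u$ use only the episodes that enter it.
- **(F2)** If the last $L$ uses of $a$ gave payoffs in some interval, then $q(u,a)$ is within $\lambda_u^L$ of that interval.
- **(F3)** Each visit to $u$ uses $a$ with conditional probability at least $\sigma_u/m_u$. So a given use of $a$ stays among its last $L$ uses for at most $Lm_u/\sigma_u$ further visits in expectation.

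Greedy choice is discontinuous in the q-values, so even the existence of a long run requires proof.

**Theorem 1:** There is a distribution $\nu_\sigma$ on $Z$ such that, from all initial q-values, $P(z_t=z)\to\nu_\sigma(z)$ and the fraction of episodes ending at $z$ tends to $\nu_\sigma(z)$ almost surely. The map $\sigma\mapsto\nu_\sigma$ is continuous.

**Proof:** Restrict $\sigma$ to $[\sigma_0,1/2]^D$ with $\sigma_0>0$. All estimates are uniform over this set and over initial values. The coins of an episode dictate any given leaf with probability at least $\delta=\prod_u(\sigma_0/m_u)$. Call a sequence *negligible* if it decays faster than every power.

Start the process after episode $j$ from all possible q-values, using the same coins. Let $T_j$ be the first episode in which two of these runs reach different leaves. We prove by induction on depth that

$$P(T_0=t)\text{ is negligible, and }P(T_0=\infty)\text{ is bounded away from }0.\tag{1}$$

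*Step 1: consequences of (1).* Call episode $j$ *forced* if none of its coins is $*$, and *free* if in addition $T_j=\infty$. Let $I$ be the set of free episodes among $h,2h,\dots,h^2$. For these $j$, the events $\{j\text{ forced},\,T_j\ge j+h\}$ depend on disjoint sets of coins and have probability bounded below. Each differs from $\{j\text{ free}\}$ by an event of negligible probability. Hence, for a constant $C$, we have $|I|\ge h/C$ except with probability negligible in $h$.

Changing the coins of a free episode $j$ to other forced values changes no leaf except $z_j$. It also does not change which episodes are free. This is clear from $j$ onward, and for $i<j$ we have $T_i=\infty$ exactly when $T_i\ge j$. So, given $I$ and the coins outside $I$, the leaves $(z_j)_{j\in I}$ are independent, none takes any value with probability above $1/2$, and all other leaves are fixed.

Let $r,\gamma,\lambda$ belong to any node, possibly one above the game under consideration. Two different choices of $(z_j)_{j\in I}$ give values of

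$$W=\sum_{j\le h^2}\gamma\lambda^{h^2-j}r(z_j)$$

that differ by at least $\gamma\lambda^{h^2}(g-\lambda^h-\lambda^{2h}-\cdots)$ when $h$ is large. To see this, consider the last index at which they differ. Therefore

$$\sup_x P\big(|W-x|\le \gamma g\lambda^{h^2}/4\big)\text{ is negligible in }h.\tag{2}$$

*Step 2: the induction.* Assume (1) for all proper sub-games, and fix a reference run. Let $E_t$ be the event that two initial states, both updated along the reference leaves $z_1,\dots,z_{t-1}$, have different greedy actions at some node. Then $\{T_0=t\}\subseteq E_t$.

Put $n=\lfloor\delta t/2\rfloor$. Except with negligible probability, every action is used at least $n$ times before episode $t$. Let $X_a(i)$ be the reference value of action $a$ after $i$ uses. Outside that exception, $E_t$ implies

$$|X_a(i)-X_b(j)|\le2\lambda_u^n\tag{3}$$

for some distinct children $a,b$ of a node $u$ and some $i,j\in[n,t]$.

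If $a$ and $b$ are leaves, genericity excludes (3) for large $t$. Otherwise let $a$ be a decision node, fix $i,j$, and put $h=\lfloor\sqrt{n/2}\rfloor$. Condition on the copy at $b$ and on the first $i-h^2$ visits to $a$. By (F1) and (2) for $G_a$, event (3) has negligible probability. There are $O(t^2)$ choices, so $P(E_t)$ is negligible.

Choose $K$ with $\sum_{t>K}P(E_t)\le1/2$. For some sequence of $K$ initial leaves, the conditional probability that no later $E_t$ occurs is at least $1/2$. The coins dictate this sequence with probability at least $\delta^K$. Hence $P(T_0=\infty)\ge\delta^K/2$, which proves (1).

*Step 3: the limit.* By the Markov property, the supremum of $P(z_t=z)$ over initial values is nonincreasing in $t$, and the infimum is nondecreasing. Their difference is at most the probability that no episode before $t$ is free, which tends to zero uniformly by Step 1. The common limit $\nu_\sigma(z)$ is a uniform limit of polynomials in $\sigma$, so it is continuous.

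For fixed $h$, the averages of $\mathbf 1\{z_{t+h}=z\}-P(z_{t+h}=z\mid\text{episodes up to }t)$ tend to zero almost surely, by the martingale strong law on each residue class modulo $h$. Letting $h\to\infty$ completes the proof. □

Write $\nu^u$ for the long-run distribution in $G_u$, and $p(a)=\nu^u(Z_a)$ for a child $a$ of $u$. By (F1), $\nu^u(z)=p(a)\nu^a(z)$ for $z\in Z_a$.

Below, the *frequency* of a property is the upper limit of the expected fraction of the first $n$ episodes having it. For any fixed $L$, every action has been used $L$ times after a finite expected time. We ignore this initial period.

## 4. THE OUTCOMES OF MQ-LEARNING

In this section fix $L$ with $\lambda_u^L<g/2$ for all $u$. For a node $b$, let $\kappa_b=\prod_v(\sigma_v/m_v)^L$, where $v$ ranges over the decision nodes of $G_b$. From any state, the next $L$ visits to $b$ all end at a prescribed leaf of $Z_b$ with probability at least $\kappa_b$.

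The first lemma says that a node which explores very little plays safe, unless it has a better alternative that is extremely reliable.

**Lemma 1:** Let $c=c_u$, and let $a\ne c$ be a child of $u$. Then

$$\kappa_a\,p(a)\le\sigma_u,\tag{4}$$

$$\kappa_c\,p(c)\le\sigma_u+\frac{Lm_u}{\sigma_u}\,\nu^a\{z:r_u(z)<\ell_u(c)\}.\tag{5}$$

**Proof:** Work in $G_u$. The uses of $a$ whose $L$ predecessors all ended at its worst leaf have frequency at least $\kappa_ap(a)$. At such a use, (F2) gives

$$q(u,a)<\ell_u(a)+g/2\le\ell_u(c)-g/2<q(u,c).$$

The use is therefore not greedy. Non-greedy choices have frequency $\sigma_u$, which proves (4).

Likewise, $c$ is used while $q(u,c)<\ell_u(c)+g/2$ with frequency at least $\kappa_cp(c)$. If such a use is greedy, then also $q(u,a)<\ell_u(c)+g/2$. By (F2) and genericity, one of the last $L$ uses of $a$ then paid less than $\ell_u(c)$. By (F1) and (F3), this has frequency at most the last term of (5). □

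**Theorem 2:** Fix a generic CEG and any learning rates.

(a) There is $C$ such that $\nu_\sigma(z)\le C\|\sigma\|$ for all $\sigma$ and every leaf $z$ that is not a Nash leaf.

(b) For every distribution $\mu$ on the Nash leaves and every $\varepsilon\in(0,1/2]$, there is $\sigma$ with $\|\sigma\|\le\varepsilon$ and $\nu_\sigma(z)\ge(1-\varepsilon)\mu(z)$ for all $z$.

Thus the limit points of $\nu_\sigma$ as $\|\sigma\|\to0$ are exactly the distributions on the Nash leaves.

**Proof of (a):** We first show that outcomes rarely change. Let $f_u$ be the frequency of $z_t\ne z_{t+1}$ in $G_u$, with $f_u=0$ at leaves. Call a use of a child $a$ of $u$ *settled* if it and the previous $L$ uses of $a$ all end at the same leaf. Unsettled uses of $a$ have frequency at most $Lf_a$.

Suppose two consecutive episodes both make settled greedy choices at $u$. If they used different actions, each of the two values would be, in both episodes, less than $g/2$ from the payoff of its own leaf. The values would be strictly ordered in the same way both times, which is impossible. So the episodes use the same action and end at the same leaf. It follows that

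$$f_u\le2\sigma_u+2L\sum_af_a,$$

and by induction $f_u=O(\|\sigma\|)$.

Now let $z\in Z_a$ satisfy $r_u(z)<\ell_u(c_u)$. At a settled use of $a$ ending at $z$, we have $q(u,a)<r_u(z)+g/2<q(u,c_u)$, so the use is not greedy. Hence $\nu_\sigma(z)\le\nu^u(z)\le\sigma_u+Lf_a$.

**Proof of (b):** We build a continuous family of threshold vectors and select one by a fixed point argument.

Call $u$ *active* if $\mu(Z_u)>0$, and let $\mu^u$ then be $\mu$ conditioned on $Z_u$. For an active decision node $u$, let $J(u)$ be its active children other than $c_u$. Let $J=\bigcup_uJ(u)$ and $x\in[0,1]^J$.

*The family.* For every active $u$ and every *accuracy* $e\in(0,1/2]$, we define thresholds $S_u(e,x)$ on $G_u$ that lie in $(0,e]$ and are continuous in $(e,x)$. At a leaf there is nothing to define. At a decision node put $\eta=e/3$. The *coarse setting* of a child $b$ is $S_b(\eta,x)$ if $b$ is active, and the constant $\eta$ otherwise. Let $\kappa$ be the minimum of $\kappa_b$ at the coarse setting, over all children $b$ and all $x$. By compactness, $\kappa$ is positive and continuous in $e$. Set

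$$\sigma_u=\frac{\eta\kappa}{4m_u}.$$

Children outside $J(u)$ receive their coarse setting. A child $a\in J(u)$ receives $S_a(e_a,x)$, where

$$e_a=(1-x_a)\,\eta+x_a\,\frac{\sigma_u^2}{Lm_u}\le\eta .$$

Start at the root with accuracy $\varepsilon$. Every active node $u$ then has an accuracy $e_u$. The accuracies, the thresholds and, by Theorem 1, the numbers $p(a)$ are continuous in $x$.

*The fixed point.* At an active decision node $u$, write $c=c_u$ and $\eta=e_u/3$. Define

$$w(a)=\mu^u(Z_a)\ \ (a\ne c),\qquad w(c)=\mu^u(Z_c)+\eta,\qquad y_u=\frac{p(c)}{w(c)}.$$

For $a\in J(u)$, send $x_a$ to the point of $[0,1]$ nearest to $x_a+y_uw(a)-p(a)$. By Brouwer's theorem, this map of $[0,1]^J$ has a fixed point. There,

$$x_a>0\Rightarrow p(a)\le y_uw(a),\qquad x_a<1\Rightarrow p(a)\ge y_uw(a).\tag{6}$$

*Verification.* We show from the leaves upward that $\nu^u\ge(1-e_u)\mu^u$ at every active node. At leaves this is trivial.

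Consider a child $b$ of $u$. If $b=c$, or if $b\in J(u)$ and $x_b>0$, then $p(b)\le y_uw(b)$. Otherwise $b\neq c$ has its coarse setting, and (4) gives $p(b)\le\eta/(4m_u)$. Summing over $b$ gives $1\le y_u(1+\eta)+\eta/4$. Hence $y_u\ge1-2\eta\ge2/3$, and $p(c)\ge2\eta/3$.

Suppose $x_a=1$ for some $a\in J(u)$. Since $\mu^a$ is supported on Nash leaves, the induction hypothesis gives

$$\nu^a\{r_u<\ell_u(c)\}\le e_a=\sigma_u^2/(Lm_u).$$

Then (5) gives $p(c)\le2\sigma_u/\kappa\le\eta/4$, a contradiction.

By (6), every active child $a$ therefore has $p(a)\ge y_uw(a)$. For $z\in Z_a$,

$$\nu^u(z)=p(a)\nu^a(z)\ge(1-2\eta)(1-\eta)\mu^u(z)\ge(1-e_u)\mu^u(z).$$

At the root this is the assertion. □

## 5. LEARNING THE SPE

Fix $\Delta\in(0,1/2]$. A game is *$\Delta$-separated* if, at every node, the SPE action beats each other action by more than $\Delta$ for the owner, given SPE play afterwards. Define the *patience* of node $u$ by

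$$k_u=\min\{k:\lambda_u^k<1-\Delta\}.$$

This is the number of zero payoffs needed to pull a value of $1$ below $1-\Delta$. Let

$$R(\sigma)=\max_{u\prec s,\ s\in D}\ \frac{\sigma_s^{\,k_u}}{\prod_{v\preceq u}\sigma_v},$$

with $R=0$ at depth one. The numerator is the order of the chance that deviations at $s$ turn $u$ away from its best action. The ancestors of $u$ may then turn away too. The denominator is the order of the chance that they and $u$ all explore together, which a repair then requires. The next lemma makes this precise.

**Lemma 2:** Let $v_1,\dots,v_d,v_{d+1}=z$ be a path from the root to a leaf, and index payoffs and parameters by position on it. Let $H_i=Z_{v_i}\setminus Z_{v_{i+1}}$ and $w_i=\min_{H_i}r_i$. Suppose $1\le j<l\le d$, $k\ge1$ and $\theta>0$ satisfy

- $r_i\le w_i-2\theta$ on $H_{i+1}$, for every $i<j$;
- $\lambda_j^k+r_j\le w_j-2\theta$ on $Z_{v_{j+1}}\setminus\{z\}$.

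If $\lambda_i^L<\theta$ for all $i\le j$, then

$$\frac{1-\nu_\sigma(z)}{\nu_\sigma(z)}\ge\frac{\sigma_l^{\,k}}{\prod_{i\le j}(2^L\sigma_i)}.\tag{7}$$

**Proof:** For $i\le j$, call $v_i$ *burnt* when $q(v_i,v_{i+1})<w_i-\theta$. By (F2) its other values exceed $w_i-\theta$, so the greedy action of a burnt node leaves the path. Among the first $n$ episodes, let $A_i$ be the expected number that visit $v_i$ while it is burnt. Let $B_i$ be the expected number of these that continue to $v_{i+1}$. The following inequalities hold up to $o(n)$.

First, $B_i\le\sigma_iA_i$ and $A_1/2\le n(1-\nu_\sigma(z))$.

Second, $B_{i-1}\ge2^{-L}A_i$ for $2\le i\le j$. Take a visit to $v_i$ while it is burnt. With probability at least $2^{-L}$, this visit and the next $L-1$ are greedy, and so end in $H_i$. They leave $v_{i-1}$ burnt, and it stays burnt until the following visit to $v_i$, which is counted in $B_{i-1}$. Different starting visits give different counted visits, and at most $L$ of these fall after episode $n$.

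Third, $B_j\ge\sigma_l^k\,n\,\nu_\sigma(z)$. Each visit to $v_{j+1}$ misses $z$ with conditional probability at least $\sigma_l$. After $k$ consecutive misses $v_j$ is burnt, so the next visit to $v_{j+1}$ is counted in $B_j$.

Chaining the three statements gives (7). □

**Theorem 3:** Fix a tree, learning rates and $\Delta$.

(a) For every $\Delta$-separated game on the tree there is $C$ such that, for all $\sigma$,
$$1-\nu_\sigma(z^*)\le C\,(\|\sigma\|+R(\sigma)).$$

(b) There are finitely many $\Delta$-separated games on the tree, and a constant $C$, such that for every $\sigma$ one of them satisfies
$$\frac{1-\nu_\sigma(z^*)}{\nu_\sigma(z^*)}\ge\frac{\|\sigma\|+R(\sigma)}{C}.$$

Hence, along any sequence of vanishing thresholds, MQ-learning selects the SPE outcome in all $\Delta$-separated games on the tree if and only if $R(\sigma)\to0$.

**Proof of (a):** A visited node *slips* if its coin is $*$ and it does not play its SPE action. Let $\phi_u$ be the frequency, in $G_u$, of episodes containing a slip, with $\phi_u=0$ at leaves.

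Fix $u$ and work in $G_u$. Call an episode *marked* if the coin of some node strictly below $u$ is not $*$. Marks are independent of each other and of the coins of $u$. Their probability is $\tau\le2\sum_{s\succ u}\sigma_s$. With $k=k_u$ and $\lambda=\lambda_u$, we claim that

$$\phi_u\le\frac{C}{\sigma_u}\Big(\tau^{k}+\sum_{b\text{ child of }u}\phi_b\Big),\tag{8}$$

where $C$ does not depend on $\sigma$. Iterating (8) gives $\phi_{\rm root}=O(R(\sigma))$. An episode with no slip and all coins equal to $*$ ends at $z^*$, so (a) follows.

*Fewer than $k$ marks are harmless.* Call an episode *spoiled* if it contains a slip strictly below $u$. Let $a$ be the SPE action at $u$ and $b$ another action, with SPE payoffs $V_a$ and $V_b$ to the owner. A use of either action that is neither marked nor spoiled pays exactly its SPE payoff.

Suppose the last $L$ uses of $a$ and of $b$ are unspoiled and contain $i$ and $j$ marks respectively. The marked uses carry weights at most $1-\lambda^i$ and $1-\lambda^j$ in the two values. Therefore

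$$q(u,a)-q(u,b)\ge V_a\lambda^i+(1-V_b)\lambda^j-1-2\lambda^L.\tag{9}$$

Let $i+j<k$, and let $A\le B$ be the numbers $\lambda^i,\lambda^j$ in order, so that $AB\ge1-\Delta$. The coefficients $V_a$ and $1-V_b$ are at most $1$, and their sum exceeds $1+\Delta$. Since $\Delta\le1/2$,

$$V_a\lambda^i+(1-V_b)\lambda^j>A+\Delta B\ge\frac{1-\Delta}{B}+\Delta B=1+\frac{(1-B)(1-\Delta-\Delta B)}{B}\ge1 .$$

So we can fix $L$ such that the right side of (9) is positive for every $b$ whenever $i+j<k$. We may assume $L\tau\le1/2$, since (8) is otherwise trivial.

*Counting slips.* Let $Y$ be the expected number of slips at $u$ in the first $n$ episodes. A slip to $b$ in episode $t$ falls into one of three cases.

*Case 1: one of the last $L$ uses of $a$ or $b$ was spoiled.* By (F1) and (F3), these slips contribute at most $(Lm_u/\sigma_u)\,n\sum_b\phi_b+o(n)$.

*Case 2: one of the last $L$ uses of $b$ was a marked slip at $u$.* Whether $u$ slips in an episode is independent of that episode's mark, so the expected number of marked slips is $\tau Y$. Each accounts for at most $L$ later slips. The contribution is at most $L\tau Y\le Y/2$.

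*Case 3: neither holds.* By (9), the last $L$ uses of $a$ and of $b$ contain at least $k$ marks together. In the marked uses of $b$, the coin of $u$ showed $b$. Let $t'$ be the earliest of the last $L$ uses of $a$. Then, for some $0\le i\le k$:

1. the coin of $u$ shows $a$ at most $L$ times in $[t',t-1]$;
2. the last $L$ episodes before $t$ in which it shows $b$ contain at least $k-i$ marks;
3. the first $L$ uses of $a$ from $t'$ onward contain at least $i$ marks.

Fix $t'$ and $i$. Given all coins of $u$, the second event has probability at most $(L\tau)^{k-i}$. Condition also on the marks of all episodes in which the coin of $u$ shows $b$. Action $a$ is never used in those episodes. Whether it is used in any other episode is decided before that episode's mark is revealed. So the third event has conditional probability at most $(L\tau)^i$.

The probabilities of the first event, summed over $t'<t$, total at most $(L+1)m_u/\sigma_u$. This is a bound on the mean waiting time for $L+1$ showings of $a$. Summing over $i$, $b$ and $t$, Case 3 contributes $O(n\tau^k/\sigma_u)$.

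Add the three cases and move $Y/2$ to the left. Since $\phi_u\le\limsup Y/n+\sum_b\phi_b$, we obtain (8).

**Proof of (b):** Choose $\theta>0$ with $4\theta<1-\Delta-\lambda_u^{k_u}$ for all $u$. For each leaf $z$ we define a *trust game*, in which every node has its own owner. Payoffs are chosen to be distinct within the following ranges.

The owner of $v_i$, on the path to $z$, receives $1$ at $z$, payoffs in $(1-\Delta-\theta,1-\Delta)$ on $H_i$, and payoffs in $(0,\theta)$ elsewhere. An owner off the path receives payoffs in $(1-\theta,1)$ below its first action and in $(0,\theta)$ elsewhere.

This game is $\Delta$-separated with $z^*=z$. Lemma 2 applies to every pair $j<l$, with $k=k_{v_j}$. Also $1-\nu_\sigma(z)\ge\sigma_v$ for each $v$ on the path. Choose $z$ below the pair attaining $R(\sigma)$ or below the node attaining $\|\sigma\|$, whichever quantity is larger. □

In the two corollaries all nodes have the same learning rate $\gamma$, and so the same patience $k$.

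**Corollary 1:** Let all nodes use one threshold $\sigma\to0$. MQ-learning selects the SPE outcome in every $\Delta$-separated game of depth $d$ if and only if

$$(1-\gamma)^{d-1}\ge1-\Delta,$$

that is, $d\le k$. In that case $1-\nu_\sigma(z^*)=O(\sigma)$. Otherwise it fails in a game with a single player, and for $d\ge k+2$ that game has $\nu_\sigma(z^*)\to0$.

**Proof:** For $d\ge2$ we have $R=\sigma^{k-d+1}$, so Theorem 3(a) covers $d\le k$. For $d>k$, take a chain of $d$ nodes, at each of which the player stops or continues. Stopping at the first $d-1$ nodes pays $w_1>\dots>w_{d-1}$, all in $((1-\gamma)^k,1-\Delta)$. Stopping at the last node pays $0$, and never stopping pays $1$. Lemma 2 with $j=d-1$ and $l=d$ bounds the odds against $z^*$ below by a positive constant times $\sigma^{k-d+1}$. □

**Remarks:** This chain contradicts Theorem 2 and Corollary 2 of [8] for any fixed learning rate. Every continuing action has SPE reward $1$. If all of them had expected q-value near $1$, Markov's inequality would make them all greedy with probability near $1$, and $\nu_\sigma(z^*)$ would be near $1$. The argument in [8] computes an expected q-value after a given number of *uses* of an action. Its induction needs the greedy action to be correct on most *visits*, and a low value lasts for many more visits than a high one.

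**Corollary 2:** Let $\beta=1+1/k$.

(a) If each node at distance $j$ from the root uses threshold $\varepsilon^{\beta^j}$, then $1-\nu_\sigma(z^*)=O(\varepsilon)$ in every $\Delta$-separated game, whatever its depth.

(b) There is $\varepsilon_0>0$, depending only on $\gamma$ and $\Delta$, with the following property. For every $d\ge2$ there is a $\Delta$-separated game with $d$ decision nodes in which $\nu_\sigma(z^*)\ge1-\varepsilon_0$ forces some threshold to be at most $\exp(-\beta^d)$.

**Proof:** Since $1+\beta+\dots+\beta^{j-1}=k(\beta^j-1)$, the thresholds in (a) give $R\le\varepsilon^k$.

For (b), take the trust game on a chain of $d$ nodes, with $z$ at its end. The number $L$ in Lemma 2 depends only on $\gamma$ and $\Delta$. Put $\varepsilon_0=2^{-Lk-1}e^{-4k}$ and $y_i=-\ln(2^L\sigma_i)$. From $\sigma_1\le\varepsilon_0$ we get $y_1\ge4k$. The left side of (7) is at most $2\varepsilon_0$, so taking $l=j+1$ gives $ky_{j+1}\ge y_1+\dots+y_j$. The partial sums thus grow by a factor of at least $\beta$ at each step, and $y_d\ge4\beta^{d-2}\ge\beta^d$. □

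If the last owner starts with value $0$ for continuing and a positive value for stopping, then $z^*$ is not reached until that owner explores. Thresholds that are accurate in the long run therefore need at least $\exp(\beta^d)$ episodes, in expectation, to play the SPE once.

## 6. EXAMPLES

### 6.1 Entry deterrence

An entrant either stays out, with payoffs $(1/2,1)$, or enters. The incumbent then accommodates, with payoffs $(1,1/2)$, or fights, with payoffs $(0,0)$. The Nash leaves are staying out and accommodation, and the latter is the SPE outcome.

Let both learning rates be $0.3$ and take $\Delta=0.4$. Then $k=2$ and $R=\sigma_2^2/\sigma_1$. If $\sigma_1=\sigma_2\to0$, the players learn the SPE. If $\sigma_1=\sigma_2^3\to0$, Lemma 2 and Theorem 2(a) show that the entrant almost always stays out, although the incumbent accommodates almost every entry. By Theorem 2(b), every mixture of the two outcomes is also a limit.

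### 6.2 A patient learner

Let $\gamma=0.01$ and $\Delta=0.1$. Since $0.99^{10}>0.9>0.99^{11}$, the patience is $11$. A common vanishing threshold solves every $0.1$-separated game of depth at most $11$, with any number of players. At depth $13$ there is a one-player game in which the long-run frequency of optimal play tends to zero.

## 7. RELATED WORK

The closest work besides [8] is that of Jehiel and Samet [9]. They proved convergence to near the SPE when values are sample averages, and they used the embedding of sub-games stated in (F1). Their Example 2 has one player, two nodes and learning rate one, and the optimum is played only half of the time. It is the memoryless counterpart of the boundary case $d=k+1$ of Corollary 1. Laslier and Walliser [10] and Pak and Xu [12] gave other reinforcement rules and sufficient conditions that lead to the SPE. Our results describe the entire limit set for constant learning rates and give a condition that is also necessary.

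The persistence of underestimates is the hot stove effect of Denrell and March [3]. Sarin and Vahid [13] showed that a learner who never explores can end at the maxmin action, and (4) is in the same spirit. Dolgopolov [4] and Xu and Zhao [15] studied vanishing exploration for constant-rate Q-learning in particular simultaneous-move games. The analysis in [15] uses a finite grid of values and exploration rates of a common order. We need neither restriction. The free episodes in Theorem 1 adapt the regeneration method for processes with long memory [2].

In evolutionary models, Nöldeke and Samuelson [11] and Xu [16] found that outcomes other than the SPE can survive rare mutations, while Hart [7] obtained the SPE with large populations. Bergin and Lipman [1] showed that state-dependent mutation rates can select any invariant distribution of the unperturbed process. Theorem 2(b) has a similar flavor. Here, however, thresholds do not depend on the state, and they exclude all non-Nash leaves, even though any leaf can persist without exploration [9].

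For patient Bayesian learners, Fudenberg and He [5] prove convergence to Nash equilibrium, and [17] relates sub-game perfection to the relative growth of lifetimes and planning horizons. Those agents hold beliefs and choose their experiments. Our trust game is a variant of a familiar many-player example used to criticize backward induction [6].

## 8. CONCLUSIONS

Small exploration makes MQ-learning play Nash outcomes of the agent form, and the relative sizes of the thresholds can produce any lottery over them. The SPE is guaranteed exactly when each threshold, raised to the patience of an earlier node, is small compared with the product of the thresholds from the root down to that node.

Two questions remain open. When a player must use one threshold at several nodes, Theorems 1, 2(a) and 3 still apply, but the attainable set may be smaller than in Theorem 2(b), and we have not determined it. Also, Theorem 3 is exact for the class of $\Delta$-separated games. It does not identify the limit in an individual game when $R(\sigma)$ fails to vanish.
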